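# How much can a small community gain from its listeners? A cube-root law for community-α GNAR models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bound of Nason, Salnikov and Cortina-Borja for community-α generalised network autoregressive (GNAR) models is governed by the size of the smallest community multiplied by the series length. We determine how far this factor can be improved for a community of $d_1$ nodes that follows a Gaussian AR(1) model, when the rest of a $d$-node, lag-$p$ model is known and is observed for $T>p$ time-steps. Communities that listen to the small one store part of its past in their initial observations. Under the usual sum condition for stationarity, with at most $C$ communities and $N=d/d_1$, no estimator of its coefficient on any network has worst-case mean squared error of smaller order than $1/[d_1\{T+p\min(N^{1/2},(CN)^{1/3})\}]$. For $C\ge6$, an explicit undirected network with equal weights attains this order. In particular, a one-node community can be estimated consistently from two time-steps. We also find the optimal order under a stationarity margin, and the exact constant when the margin is fixed. With one lag, one stage and equal weights, the optimal gain is only of order $\log^2N$ time-steps.

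*Keywords:* network time series, minimax lower bounds, community interactions, short panels, Fisher memory.

## 1 Introduction

Network autoregressions share coefficients between nodes, so a large network can compensate for a short series (Zhu et al., 2017; Knight et al., 2020). Several extensions let the coefficients depend on groups of nodes (Chen et al., 2023; Zhu et al., 2025). The community-α GNAR model of Nason, Salnikov and Cortina-Borja (2025), henceforth NSC, allows different orders for different communities. It also allows one-way interactions, in which one community listens to another without affecting it.

Theorem 2 of NSC bounds the error of conditional least-squares. For a fixed number of parameters and fixed design constants, the squared error scales as $\{\mathcal K_{[C]}(T-p)\}^{-1}$, where $\mathcal K_{[C]}$ is the size of the smallest community. Adding nodes to the other communities therefore does not improve the bound. This looks unavoidable, because the conditional likelihood factorises over communities.

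However, conditioning discards the marginal distribution of the first $p$ observations. A community that has been listening carries, in those observations, a noisy record of what it heard before sampling began. We work out how much this record can be worth.

### 1.1 Contribution and paper structure

Section 2 states the problem, constructs the extremal networks and compares our work with earlier results. Section 3 gives matching lower and upper bounds, which Table 1 summarises. Proofs are in the appendices.

**Table 1.** On the most favourable network, the minimax risk for the small community is of order $\{d_1(T+\text{gain})\}^{-1}$. All rows require Assumptions 1. Attaining rows 1, 2 and 4 uses $C\ge6$.

| Constraint on the other communities | Gain in time-steps | Result |
|---|---|---|
| Determinant condition only, static weights | $pN$ | Remark 2 |
| Sum condition, at most $C$ communities | $p\min\{N^{1/2},(CN)^{1/3}\}$ | Corollary 1 |
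| Sum condition, one lag, one stage, equal weights | $\log^2N$ | Theorem 3 |
| Sum at most a fixed $\rho\in[1/2,1)$, $N\to\infty$ | $p\log N/\{2\log(1/\rho)\}$ | Theorem 2 |

### 1.2 Review of community-α GNAR models

Let $\mathcal G$ be an undirected graph whose $d$ nodes are partitioned into communities $K_1,K_2,\dots$. Let $\mathcal N_r(j)$ be the set of nodes at distance $r$ from $j$. The weights $w_{jj'}(t)\ge0$ are deterministic and sum to at most one over each $\mathcal N_r(j)$. *Equal weights* are $w_{jj'}=1/|\mathcal N_r(j)|$ for $j'\in\mathcal N_r(j)$. For $j\in K_c$, the model is

$$
X_{j,t}=\sum_{k=1}^p\Big\{\alpha_{k,c}X_{j,t-k}+\sum_{r,\tilde c}\gamma_{k,r,c:\tilde c}\sum_{j'\in\mathcal N_r(j)\cap K_{\tilde c}}w_{jj'}(t-k)X_{j',t-k}\Big\}+u_{j,t},\tag{1}
$$

where $\gamma_{k,r,c:c}$ stands for the within-community coefficient $\beta_{k,r,c}$. We write $\mathbf\Phi_k(t)$ for the matrix that multiplies $\boldsymbol X_{t-k}$, and $\boldsymbol\theta_c$ for the coefficients of community $c$.

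The *sum condition*, from Corollary 1 of NSC, is that $\|\boldsymbol\theta_c\|_1<1$ for every $c$. Under it, (1) has a unique causal solution on $t\in\mathbb Z$ with bounded variances, which is stationary if the weights are static. We always observe this solution. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 2 A small community and its listeners

### 2.1 Problem setting

**Assumptions 1.**

1. The innovations $u_{j,t}$ are independent $\mathrm N(0,1)$ variables.
2. The *source* community $K_1$ has $d_1<d$ nodes, and $X_{i,t}=aX_{i,t-1}+u_{i,t}$ for $i\in K_1$, where $|a|\le1/2$.
3. We observe $\boldsymbol X_1,\dots,\boldsymbol X_T$ with $T>p$, and only $a$ is unknown.

A *design* $\mathcal D$ consists of the graph, the weights, the partition and the coefficients $\boldsymbol\theta_c$ for $c\ge2$. Put $N=d/d_1$ and

$$
\mathcal R(\mathcal D)=\inf_{\hat a}\sup_{|a|\le1/2}E(\hat a-a)^2 .
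$$

A lower bound on $\mathcal R(\mathcal D)$ also bounds the $\ell_2$ risk in every larger model that contains this one. In every design, the likelihood conditional on the first $p$ observations has Fisher information $d_1(T-p)/(1-a^2)$, which is the scaling found by NSC.

### 2.2 A network that records the past

Fix an even integer $D\ge2$, a power of two $R$, and integers $m\ge1$ and $L\ge8$, such that $l_0:=1+(R-1)D\le L/4$.

The Rudin–Shapiro polynomials (Rudin, 1959) are defined by $P_1=\tilde P_1=1$, $P_{2R}=P_R+z^R\tilde P_R$ and $\tilde P_{2R}=P_R-z^R\tilde P_R$. They satisfy $|P_R|^2+|\tilde P_R|^2=2R$ on the unit circle. Write $P_R(z)=\sum_{k<R}\sigma_kz^k$, where $\sigma_k=\pm1$.

A *line* attached to a source node $i$ has layers $V_0,\dots,V_{L+2}$ and broadcast sets $B_0,\dots,B_{R-1}$, each of $m$ nodes, and relay nodes $z_0,\dots,z_{L+2}$. Its edges are as follows.

- For even $l$, the layer $V_l$ is a clique, and $z_l$ is joined to all of $V_l\cup V_{l-1}$, where $V_{-1}=\varnothing$.
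- For odd $l$, every node of $V_l$ is joined to $z_l$ and to all of $V_{l-1}$.
- Every node of $B_k$ is joined to $i$ and to $z_{1+kD}$.

We attach two disjoint lines to each source node and use equal weights. A source node and its lines take up at most $7Lm$ nodes, so the construction fits if $7Lm\le N$. Unused nodes are isolated.

Apart from $K_1$, there are at most $D+3$ communities. Two *broadcast* communities collect the sets $B_k$ according to the sign $\sigma_k$. The layers $V_1,\dots,V_L$ form $D$ *classes* according to $l \bmod D$. All remaining nodes form one community whose coefficients are zero. The non-zero coefficients for $c\ge2$ are the following interactions, all at lag $p$.

- The broadcast community of sign $\sigma$ listens to $K_1$ at stage one, with coefficient $\sigma b_0$.
- Class 1 listens to each broadcast community at stage two, with coefficient $b_1$. It also listens to the preceding class at stage one, with coefficient $b_2$.
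- Every other class listens to the preceding class with coefficient $b_3$, at stage one if it is odd and at stage two if it is even.

For $\rho<1$ and $0<\epsilon\le1/2$, the choice

$$
b_0=b_3=\rho,\qquad b_1=\rho\epsilon/2,\qquad b_2=\rho(1-\epsilon)\tag{2}
$$

gives $\|\boldsymbol\theta_c\|_1\le\rho$ for all $c\ge2$. The source is a smallest community.

### 2.3 Comparison with other work

Zheng and Cheng (2021) give finite-time upper and lower bounds for linearly restricted vector autoregressions. Their processes start at zero, so there is no past to store. Andreou et al. (2027) analyse grouped network autoregressions, and remark that their rates are the same under zero and stationary initialisation. In dynamic panels, restrictions on the initial observation are known to carry information (Blundell and Bond, 1998).

The closest earlier work is on memory in neural networks. Jaeger (2002) bounds the memory capacity of $N$ units by $N$. Ganguli et al. (2008) introduce the Fisher memory curve, bound it by that of a delay line, and obtain a $\sqrt N$ limit under a constraint on dynamic range, attained by a fan-out chain. The exponents $1$ and $1/2$ in Table 1 are counterparts of these results, and the first step of our Lemma 2 adapts the delay-line comparison.

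The exponent $1/3$ arises because coefficients are shared within communities. For the lower bound we use a hitting-time inequality of Norris et al. (2014). The cyclic classes resemble the near-extremal chain in that paper, which is due to Kozma and Zeitouni. Feeding an input into many units with irregular signs is an idea from Rodan and Tiňo (2011). To our knowledge, the cube-root law and the minimax results below are new.

## 3 Statistical efficiency for the small community

### 3.1 Optimal rates under the sum condition

Let $\mathfrak D(C,\rho)$ be the set of designs with at most $C$ communities and $\|\boldsymbol\theta_c\|_1\le\rho$ for all $c\ge2$. Any number of stages, and time-varying weights, are allowed. Define

$$
\delta=\log(1/\rho),\qquad \ell_0=\min\{N^{1/2},(CN)^{1/3}\},\qquad \ell=\delta^{-1}\log(1+\delta\ell_0).
$$

**Theorem 1.** *Suppose that Assumptions 1 hold, $C\ge2$ and $1/2\le\rho<1$.*

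*(a) Every $\mathcal D\in\mathfrak D(C,\rho)$ satisfies $\mathcal R(\mathcal D)\gtrsim\{d_1(T+p\ell)\}^{-1}$.*

*(b) If $C\ge6$, then some $\mathcal D\in\mathfrak D(C,\rho)$ with equal weights and at most two stages satisfies $\mathcal R(\mathcal D)\lesssim\{d_1(T+p\ell)\}^{-1}$.*

Since $\ell$ increases to $\ell_0$ as $\rho\uparrow1$, we obtain the following.

**Corollary 1.** *Under Assumptions 1, for $C\ge6$, the infimum of $\mathcal R(\mathcal D)$ over designs with at most $C$ communities that satisfy the sum condition is of order*

$$
\frac1{d_1\big[T+p\min\{N^{1/2},(CN)^{1/3}\}\big]}.
$$

For fixed $C$, the best effective sample size is thus of order $d_1T+p\,d_1^{2/3}d^{1/3}$. With $d_1=p=1$ and $T=2$, the risk can be of order $d^{-1/3}$, and no smaller. The conditional likelihood in that case involves $a$ through a single transition.

**Remark 1.** Informally, the exponent arises as follows. To carry a signal through $L$ layers, a community must spend almost all of its coefficient budget on the preceding layer. If a few communities are reused along the line, only about $1/L$ is left for the source. The accumulated noise has variance about $L/m$, so a single entry point needs $m\approx L^3$, which gives $L\approx N^{1/4}$. Using about $L$ entry points with spectrally flat signs multiplies the signal power by $L$. Then $m\approx L^2$ suffices, and $L\approx N^{1/3}$.

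For a fixed margin we can identify the constant.

**Theorem 2.** *Suppose that Assumptions 1 hold, and fix $p$, $C\ge6$ and $\rho\in[1/2,1)$. As $N\to\infty$, uniformly in $d_1$ and $T$,*

$$
\inf_{\mathcal D\in\mathfrak D(C,\rho)}\mathcal R(\mathcal D)=\frac{1+o(1)}{d_1\{T+p\log N/(2\delta)\}} .
$$

The next result shows that the gain in Theorem 1 does not depend on knowing the values of the listening coefficients. The pattern of zeros and ties in Section 2.2 is still taken as known.

**Proposition 1.** *Take the network constructed for Theorem 1(b) with $C=6$ and $\ell\ge32$. Let $b_0,\dots,b_3$ be unknown, each lying between the value used there and one. There is an estimator $\tilde a$, computed from the data and the partitioned network alone, such that $(d_1p\ell)^{1/2}(\tilde a-a)$ is bounded in probability as $\ell\to\infty$, uniformly in all the parameters.*

**Remark 2.** Suppose that the weights are static, and replace the sum condition by the usual determinant condition for a stable vector autoregression. For $C\ge6$, the optimal order is then $(d_1T+pd)^{-1}$. See Appendix B.3 for the proof.

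### 3.2 One-stage models

The lines of Section 2.2 use two stages to send a signal in one direction through an undirected graph. At lag one with equal weights, no polynomial gain is possible without a second stage.

**Theorem 3.** *Suppose that Assumptions 1 hold with $p=1$. Consider designs with equal weights and stage one only that satisfy the sum condition. Every such design, with any number of communities, has*

$$
\mathcal R(\mathcal D)\gtrsim\{d_1(T+\log^2N)\}^{-1},
$$

*and some such design with two communities attains this order.*

## 4 Conclusion

The smallest-community factor of NSC describes the conditional likelihood correctly, but the full sample can contain much more information. We have found the largest possible gain, and how it depends on the number of communities, the stationarity margin and the availability of a second stage.

The gain is a best case. It vanishes when no community listens, and our extremal networks have source nodes of very high degree. We claim no improvement for the election data studied by NSC. The upper bounds concern an AR(1) source, and we have not determined whether Theorem 1(b) holds with fewer than six communities.

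## Appendix A. Lower bounds

### A.1 Bounding the information by the memory

Let $\boldsymbol Y=(\boldsymbol X_1,\dots,\boldsymbol X_T)$. When $a=0$ we have $\boldsymbol Y=\mathbf\Psi\boldsymbol u$, where $\boldsymbol u$ lists all innovations up to time $T$. The matrix $\mathbf\Psi$ has square-summable, linearly independent rows. Put $\mathbf\Sigma_0=\mathbf\Psi\mathbf\Psi^\top$, and let $\mathbf\Pi=\mathbf\Psi^\top\mathbf\Sigma_0^{-1}\mathbf\Psi$ be the orthogonal projection onto the row space. For an integer $H\ge0$, define the *memory beyond $H$* by

$$
M(H)=\sum_{i\in K_1}\sum_{s\le-H}\|\mathbf\Pi\boldsymbol e_{i,s}\|^2 ,
$$

where $\boldsymbol e_{i,s}$ is a coordinate vector. Each summand is the variance of $E(u_{i,s}\mid\boldsymbol Y)$ at $a=0$.

**Lemma 1.** *There is an absolute constant $c_0$ such that, for all $H\ge0$ and $|a|\le1/2$, the Fisher information in $\boldsymbol Y$ satisfies*

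$$
I(a)\le(1+c_0|a|)\Big\{\sqrt{d_1(T+H)}+\sqrt{2M(H)}\Big\}^2 .
$$

*Proof.* Split the columns of $\mathbf\Psi$ into $\mathbf\Psi_1$, for the source nodes, and $\mathbf\Psi_2$. For general $a$, the matrix $\mathbf\Psi_1$ acts on the source series instead of the source innovations. Hence $\boldsymbol Y$ has covariance

$$
\mathbf\Sigma_a=\mathbf\Psi_1\mathbf\Gamma_a\mathbf\Psi_1^\top+\mathbf\Psi_2\mathbf\Psi_2^\top ,
$$

where $\mathbf\Gamma_a$ consists of $d_1$ copies of the Toeplitz operator with symbol $|1-ae^{\mathrm i\omega}|^{-2}$. In particular, $\mathbf\Sigma_a\succeq(1+|a|)^{-2}\mathbf\Sigma_0$.

Let dots denote derivatives in $a$, and put $\mathbf J=\mathbf\Psi_1^\top\mathbf\Sigma_0^{-1}\mathbf\Psi_1$. This is a principal block of $\mathbf\Pi$, so $0\preceq\mathbf J\preceq\mathbf I$. We obtain

$$
I(a)=\tfrac12\operatorname{tr}\{(\mathbf\Sigma_a^{-1}\dot{\mathbf\Sigma}_a)^2\}\le\tfrac12(1+|a|)^4\|\mathbf J^{1/2}\dot{\mathbf\Gamma}_a\mathbf J^{1/2}\|_F^2\le\tfrac12(1+|a|)^4\|\dot{\mathbf\Gamma}_a\mathbf J^{1/2}\|_F^2 .
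$$

The symbol of $\dot{\mathbf\Gamma}_a$ is $2\cos\omega+O(|a|)$. Its operator norm is therefore at most $2+O(|a|)$, and its columns have norm at most $\sqrt2+O(|a|)$. Let $\mathbf P$ select the $d_1(T+H)$ coordinates with $s>-H$. Then

$$
\|\dot{\mathbf\Gamma}_a\mathbf J^{1/2}\|_F\le\|\dot{\mathbf\Gamma}_a\mathbf P\|_F+\|\dot{\mathbf\Gamma}_a\|\,\|(\mathbf I-\mathbf P)\mathbf J^{1/2}\|_F ,
$$

and the last norm equals $\sqrt{M(H)}$. ∎

### A.2 Bounding the memory

**Lemma 2.** *For $\mathcal D\in\mathfrak D(C,\rho)$ with $0<\rho<1$, and integers $H_0,H_1\ge1$,*

$$
M(H_0+H_1)\le\frac{p^2d}{H_0}\,e^{-2\delta H_1/p}\min\Big(1,\frac{pC}{H_1}\Big).
$$

*Proof. Step 1: imitating an old innovation by recent ones.* Set $a=0$, and fix $i\in K_1$ and $s\le-H_0-H_1$. Let $\boldsymbol\psi^{i,s}_t$ be the response at time $t$ to a unit innovation at $(i,s)$. Put $\chi_t=\min\{1,\max(0,1+t/H_0)\}$. The path $\chi_t\boldsymbol\psi_t^{i,s}$ is generated by the innovations

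$$
\boldsymbol v^{i,s}_t=\sum_{k=1}^p(\chi_t-\chi_{t-k})\mathbf\Phi_k(t)\boldsymbol\psi^{i,s}_{t-k},
$$

which vanish unless $-H_0<t<p$. The two paths agree for $t\ge1$. So $\mathbf\Psi\boldsymbol v^{i,s}=\mathbf\Psi\boldsymbol e_{i,s}$, and hence $\|\mathbf\Pi\boldsymbol e_{i,s}\|\le\|\boldsymbol v^{i,s}\|$.

*Step 2: passing to communities.* For $c\ge2$, put

$$
P(c;k,\tilde c)=|\alpha_{k,c}|\,\mathbb I(\tilde c=c)+\sum_r|\gamma_{k,r,c:\tilde c}| .
$$

Define $y_h(1)=\mathbb I(h=0)$. For $c\ge2$, define $y_h(c)=0$ if $h\le0$, and otherwise

$$
y_h(c)=\sum_{k,\tilde c}P(c;k,\tilde c)\,y_{h-k}(\tilde c).
$$

The weights at each stage sum to at most one, so induction on $t$ gives $\sum_{i\in K_1}|\psi^{i,s}_{j,t}|\le y_{t-s}(c)$ for $j\in K_c$. The source rows of $\mathbf\Phi_k(t)$ vanish, so $v^{i,s}_{j,t}=0$ for $j\in K_1$. For $j\in K_c$ with $c\ge2$,

$$
\sum_{i\in K_1}|v^{i,s}_{j,t}|\le(\chi_t-\chi_{t-p})\,y_{t-s}(c).
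$$

The numbers $\chi_t-\chi_{t-p}$ are at most $p/H_0$ and sum to $p$. Squaring, and summing over $s$, $j$ and $t$, gives

$$
M(H_0+H_1)\le\frac{p^2d}{H_0}\max_{c\ge2}\sum_{h>H_1}y_h(c)^2.\tag{3}
$$

*Step 3: a hitting-time bound.* Consider a walker on the communities. From $c\ge2$, it chooses $(k,\tilde c)$ with probability $\rho^{-k/p}P(c;k,\tilde c)$ and arrives at $\tilde c$ after $k$ time-steps. These probabilities sum to at most one, and with the remaining probability the walker is killed. Let $\tau$ be its first arrival time at community 1. Then

$$
y_h(c)=\rho^{h/p}\Pr\nolimits_c(\tau=h).
$$

Recording the destination and the remaining travel time gives a Markov chain with at most $pC$ live states.

We claim that $\Pr_c(\tau=h)\le pC/h$. This is the inequality of Norris et al. (2014, Proposition 1.1), and its proof is short. For each $1\le h'\le h$, the Markov property at time $h-h'$ gives a live state $z$ with $\Pr_z(\tau=h')\ge\Pr_c(\tau=h)$. Hence

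$$
h\Pr\nolimits_c(\tau=h)\le\sum_z\sum_{h'}\Pr\nolimits_z(\tau=h')\le pC .
$$

Since $\sum_h\Pr_c(\tau=h)\le1$, the sum in (3) is at most $\rho^{2H_1/p}\min(1,pC/H_1)$. ∎

### A.3 Proof of the lower bounds in Theorems 1 and 2

Apply the van Trees inequality (Gill and Levit, 1995) with the prior density $\epsilon^{-1}\cos^2\{\pi a/(2\epsilon)\}$ on $[-\epsilon,\epsilon]$. For $\epsilon\le1/2$, it gives

$$
\mathcal R(\mathcal D)\ge\Big\{\sup_{|a|\le\epsilon}I(a)+\pi^2/\epsilon^2\Big\}^{-1}.\tag{4}
$$

For Theorem 1(a), put $\lambda=\delta\ell_0$, $x=2\ell$ and $H_0=H_1=\lceil px\rceil$. Lemma 2 gives

$$
M(H_0+H_1)\le d_1px\;e^{-2\delta x}\min\{N/x^2,\;CN/x^3\}.
$$

Since $\ell_0/x\le\lambda/\log(1+\lambda)\le1+\lambda$, the minimum is at most $(1+\lambda)^3$. Also $e^{-2\delta x}=(1+\lambda)^{-4}$. Thus $M(H_0+H_1)\le2d_1p\ell$. Lemma 1 and (4), with $\epsilon=1/2$, give the result.

For Theorem 2, take $H_0=p$ and $H_1=\lceil p\log N/(2\delta)\rceil$, so that $M(H_0+H_1)\le pd_1$. By Lemma 1,

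$$
I(a)\le(1+c_0|a|)\{1+o(1)\}\,d_1\{T+p\log N/(2\delta)\}.
$$

Apply (4), let $N\to\infty$, and then let $\epsilon\to0$. ∎

## Appendix B. Upper bounds

### B.1 Reading a line

Let $j\in V_l$ with $1\le l\le L$. The edge list in Section 2.2 gives the following neighbourhoods.

- If $l$ is odd, then $\mathcal N_1(j)=V_{l-1}\cup\{z_l,z_{l+1}\}$.
- If $l$ is even, then $\mathcal N_2(j)=V_{l-1}\cup\{z_{l+1},z_{l+2}\}$.
- If $l=1+kD$ with $k<R$, then $\mathcal N_2(j)=(V_l\setminus\{j\})\cup\{z_{l-1}\}\cup V_{l+1}\cup B_k$, which has $3m$ elements. No other node of class 1 has a broadcast node at stage two.

Each broadcast node has degree two. Using bars for averages over a set of $m$ nodes, we therefore have

$$
\begin{aligned}
\bar B_{k,t}&=\tfrac12\sigma_kb_0X_{i,t-p}+\bar u_{B_k,t},\\
\bar V_{l,t}&=\mathbb I(l>1)\,g_l\bar V_{l-1,t-p}+\tfrac13b_1\sum_{k<R}\mathbb I(l=1+kD)\bar B_{k,t-p}+\bar u_{V_l,t}.
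\end{aligned}\tag{5}
$$

Here $g_l=b_2m/(m+2)$ in class 1, and $g_l=b_3m/(m+2)$ otherwise.

Assume that $b_0>0$ and that $b_1$ and the $g_l$ lie in $(0,1]$. Put

$$
G_l=g_2\cdots g_l,\qquad \Lambda=G_{D+1},\qquad A_0=\tfrac16b_0b_1\Big(\sum_{k<R}\Lambda^{-2k}\Big)^{1/2},
$$

with $G_1=1$. For $l_0\le l\le L$ and $1\le t\le p$, define

$$
W_s=\bar V_{l,t}/(A_0G_l),\qquad s=t-(l+1)p .
$$

The index $s$ runs once through $p(L-l_0+1)$ consecutive negative integers.

**Lemma 3.** *We have $W_s=\sum_{k<R}f_kX_{i,s+kDp}+e_s$, where $\sum_kf_k^2=1$. On the unit circle, $F(z)=\sum_kf_kz^k$ satisfies $|F|^2\le\phi:=2G_{l_0}^{-2}$. The $e_s$ are centred normal variables, independent of each other, of the source and of other lines. Their variances are at most*

$$
\nu:=\frac{2L}{mA_0^2G_L^2}\le\frac{72L}{mR\,b_0^2b_1^2G_L^2}.\tag{6}
$$

*Proof.* Iterate (5) and use $G_{1+kD}=\Lambda^k$. This gives the representation, with $f_k$ a positive multiple of $\sigma_k\Lambda^{-k}$.

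The error $e_s$ involves $\bar u_{V_{l'}}$ only at time $s+(l'+1)p$, and $\bar u_{B_k}$ only at time $s+(1+kD)p$. Different values of $s$ therefore use different innovations. The variance of $e_s$ is at most $2(mA_0^2)^{-1}\sum_{l'\le L}G_{l'}^{-2}\le\nu$. The inequality in (6) follows from $\Lambda\le1$.

Finally, apply the maximum principle to $z^{R-1}P_R(1/z)$. It gives $|P_R(z/\Lambda)|^2\le2R\Lambda^{-2(R-1)}$ for $|z|=1$. Since $\Lambda^{R-1}=G_{l_0}$, the bound on $F$ follows. ∎

### B.2 An estimator that does not need the filter

Let $W_s$ and $W'_s$ come from the two lines of a source node. Put $Z_s=W_{s-1}+W_{s+1}$, and define $Z'_s$ likewise. Let $\mathcal S$ be a set of times at which these quantities are available, and put $n=d_1|\mathcal S|$. Summing over $s\in\mathcal S$ and over source nodes, define

$$
\hat\kappa=\sum Z'_sW_s\Big/\sum Z'_sZ_s .
$$

This is an instrumental-variable version of the pseudo-likelihood estimator of Besag (1975). Put $\kappa(a)=a/(1+a^2)$. Let $\hat a$ be the image under $\kappa^{-1}$ of the point of $[-2/5,2/5]$ nearest to $\hat\kappa$.

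**Lemma 4.** *Suppose that $W$ and $W'$ have the form in Lemma 3, with the same filter and independent errors.*

*(a) We have $\sup_aE(\hat a-a)^2\le c(\phi,\nu)/n$, where $c$ is bounded when $\phi$ and $\nu$ are bounded.*

*(b) If $F=1$, $\mathcal S$ is a union of at most two intervals, $|\mathcal S|\to\infty$ and $\nu\to0$, then $\sup_aE(\hat a-a)^2\le\{1+o(1)\}/n$.*

*Proof.* Write $\kappa=\kappa(a)$ and $\hat\kappa-\kappa=U/Q$, where $U=\sum Z'_s(W_s-\kappa Z_s)$ and $Q=\sum Z'_sZ_s$. Suppressing the source node, put $\varsigma=(1+a^2)^{-1}$ and

$$
\xi_s=X_s-\kappa(X_{s-1}+X_{s+1})=\varsigma(u_s-au_{s+1}).
$$

Then $\operatorname{cov}(\xi_s,X_t)=\varsigma\,\mathbb I(s=t)$. Because $Dp$ is even, $W_s-\kappa Z_s$ involves $\xi$ only at times with the parity of $s$, whereas $Z'_s$ involves $X$ only at times of the opposite parity. Hence every term of $U$ has mean zero.

For centred, jointly normal $n$-vectors, Isserlis' formula gives

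$$
\operatorname{var}(\boldsymbol x^\top\boldsymbol y)\le2n\|\operatorname{cov}\boldsymbol x\|\,\|\operatorname{cov}\boldsymbol y\|.\tag{7}
$$

The spectral density of $X$, relative to $d\omega/2\pi$, lies in $[4/9,4]$. So $U$ and $Q$ have variances $\lesssim n(\phi+\nu)^2$.

The function $|F(e^{\mathrm iDp\omega})|^2$ has mean one and is at most $\phi$. The set where $|\cos\omega|<1/(2\phi)$ has normalised measure at most $1/(2\phi)$, so it carries at most half of that mean. Therefore each term of $Q$ has expectation at least

$$
\frac49\int_{-\pi}^{\pi}4\cos^2\omega\,|F(e^{\mathrm iDp\omega})|^2\frac{d\omega}{2\pi}\ge\frac2{9\phi^2}.
$$

Since $\kappa'\ge12/25$, we have $|\hat a-a|\lesssim|U|/EQ$ when $Q\ge EQ/2$. Otherwise $|\hat a-a|\le1$, and Chebyshev's inequality proves (a).

For (b), put $v=(1-a^2)^{-1}$, so that $EQ=2n(1+a^2)v$. By (7), the terms of $U$ that contain an error $e_s$ or $e'_s$ have total variance $O(n\nu)$. Without the errors,

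$$
\operatorname{var}Z_s=2(1+a^2)v,\qquad \operatorname{cov}(Z_s,Z_{s+1})=(3a+a^3)v .
$$

By Isserlis' formula, each interior point of $\mathcal S$ then contributes

$$
\varsigma\{2(1+a^2)v-2\kappa(3a+a^3)v\}+2\varsigma^2=4\varsigma^2
$$

to the variance of $\sum Z_s\xi_s$. The end points contribute $O(d_1)=o(n)$. Hence $EU^2/(EQ)^2=\{1+o(1)\}\kappa'(a)^2/n$.

The fourth central moment of a Gaussian quadratic form is at most 15 times its squared variance. So $|U|$ and $|Q-EQ|$ are both at most $n^{7/8}$, except with probability $O(n^{-3/2})$. On that event, $|\hat a-a|\le\{1+o(1)\}|U|/\{\kappa'(a)EQ\}$. This proves (b). ∎

### B.3 Choice of parameters

In any design, the average of $X_{i,t}X_{i,t-1}$ over the source has mean $a/(1-a^2)$, whose derivative is at least one. By (7), its variance is $\lesssim(d_1T)^{-1}$. Clipping and inverting gives

$$
\mathcal R(\mathcal D)\lesssim(d_1T)^{-1}.\tag{8}
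$$

For the coefficients (2), the inequalities $1-\epsilon\ge e^{-2\epsilon}$ and $m/(m+2)\ge e^{-2/m}$ give

$$
G_l\ge\exp\{-l(\delta+2/m+2\epsilon/D)\}.\tag{9}
$$

*Proof of Theorem 1(b).* If $\ell<32$, then (8) suffices, because $T>p$. Otherwise put

$$
L=\lfloor\ell/4\rfloor,\qquad m=\lfloor N/(7L)\rfloor,\qquad L_0=\min(L/4,\,2/\delta)\ge2 .
$$

Let $D$ be the largest even integer not exceeding $\min(C-4,L_0)$. Let $R$ be the largest power of two with $RD\le L_0$. Use (2) with $\epsilon=1/(2R)$. Then $l_0\le L_0$, there are at most $C$ communities, and $R\le6\max(1,L/C)$.

Since $N\ge\ell^2\ge16L^2$, we have $m\ge2L$ and $m\ge N/(14L)$. Also $2\epsilon/D\le2/L_0\le\delta+8/L$. So (9) gives $G_l\ge e^{-2\delta l-9}$ for $l\le L$. With $\lambda=\delta\ell_0$, it follows that $\phi\lesssim1$ and $G_L^{-2}\lesssim e^{\delta\ell}=1+\lambda$. As $b_0b_1\ge1/(16R)$, (6) gives

$$
\nu\lesssim(1+\lambda)\frac{RL^2}N\lesssim(1+\lambda)\max\Big(\frac{L^2}N,\frac{L^3}{CN}\Big)\le(1+\lambda)\frac{\ell^2}{\ell_0^2}=\frac{(1+\lambda)\log^2(1+\lambda)}{\lambda^2}\le1 .
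$$

We can take $|\mathcal S|=p(L-l_0+1)-2\ge pL/2$. Lemma 4(a) then gives $\mathcal R(\mathcal D)\lesssim(d_1p\ell)^{-1}$. Combining this with (8) completes the proof. ∎

*Proof of the upper bound in Theorem 2.* Fix a small $\epsilon>0$ and use (2), with $D=2$, $R=1$ and

$$
L=\Big\lfloor\frac{(1-\epsilon)\log N}{2(\delta+\epsilon)}\Big\rfloor,\qquad m=\lfloor N/(7L)\rfloor .
$$

Then $F=1$, and (6) and (9) give $\nu=O(N^{-\epsilon}\log^2N)\to0$. Append the observed source values by setting $W_s=W'_s=X_{i,s}$ for $1\le s\le T$. Lemma 4(b) applies with $|\mathcal S|=T+pL-4$. Let $N\to\infty$ and then $\epsilon\to0$. ∎

*Proof of Remark 2.* Lemma 1 holds for every stable static design. At $a=0$, observing $\boldsymbol Y$ is equivalent to observing $\boldsymbol X_1,\dots,\boldsymbol X_p$ and $\boldsymbol u_{p+1},\dots,\boldsymbol u_T$. So $M(0)$ is at most the trace of a projection of rank $pd$, and (4) gives the lower bound.

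For the upper bound, (8) suffices if $N<56$. Otherwise take $D=2$, $R=m=1$, $L=\lfloor N/7\rfloor$, $b_0=\sqrt L$, $b_1=1$ and $b_2=b_3=3$. Dependence among the non-source nodes is acyclic, so the determinant condition holds. We have $g_l=1$, $\phi=2$ and $\nu\le72$. Now apply Lemma 4(a) and (8). ∎

### B.4 Proof of Proposition 1

The bounds $\phi,\nu\lesssim1$ persist when the $b$'s are increased towards one. The constant $A_0$ cancels from $\hat\kappa$. As $D=2$, it remains to estimate the two values $g$ taken by $g_l$, both of which are $\gtrsim1$.

For each parity, regress $\bar V_{l,p+1}$ on $\bar V_{l-1,1}$, over the $l\in(l_0,L]$ of that parity and over one line of each source node. Given the process up to time $p$, the error $\hat g-g$ is centred normal with variance $1/(mS)$, where $S$ is the sum of the squared regressors. Each regressor has variance at least $\frac49A_0^2G_L^2=8L/(9m\nu)$, so $m\,ES\gtrsim d_1L^2$.

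A sum of squares of centred, jointly normal variables satisfies $Ee^{-xS}\le(1+2xES)^{-1/2}$ for $x>0$. Hence $1/S=O_P(1/ES)$, and

$$
\hat g/g-1=O_P(\Delta),\qquad\Delta=d_1^{-1/2}L^{-1}.
$$

Let $\tilde a$ be the estimator of Appendix B.2 with $\hat G_l$ in place of $G_l$. This multiplies the values read from layer $l$ by $h_l=G_l/\hat G_l$. Uniformly in $l$, both $h_l$ and $1/h_l$ are $O_P(1)$, and $h_l-h_{l-1}=O_P(\Delta)$.

Let $U_l$ and $Q_l$ collect the terms of $U$ and $Q$ whose central time $s$ belongs to layer $l$. At most $2d_1L$ terms involve more than one layer. So the perturbed sums equal $\sum h_l^2U_l$ and $\sum h_l^2Q_l$, up to errors $O_P(\Delta d_1L)=O_P(\sqrt n)$.

By (7), all partial sums of $U_l$ and of $Q_l-EQ_l$ have second moments $O(n)$. Summation by parts gives

$$
\sum h_l^2U_l=O_P\{(1+\Delta L)\sqrt n\}=O_P(\sqrt n),\qquad \sum h_l^2Q_l\ge(\min_lh_l^2)\,EQ-O_P(\sqrt n).
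$$

Since $EQ\gtrsim n\asymp d_1p\ell$, the result follows. ∎

## Appendix C. Proof of Theorem 3

### C.1 Lower bound

Let $\mathbf A$ be the block of $\mathbf\Phi_1$ among the non-source nodes, and let $\mathbf B$ be the block through which they listen to the source. Write $\alpha_j$ for the autoregressive coefficient of node $j$. Put $\mu_j=\deg(j)/(1-|\alpha_j|)$, with $\mu_j=1$ for isolated nodes. Then $\mu_j\ge1$. The entries of $\mathbf B$ and the off-diagonal entries of $\mathbf A$ are supported on edges, and in row $j$ they have modulus at most $1/\mu_j$. In particular,

$$
\sum_{j,i}\mu_jB_{ji}^2\le d.\tag{10}
$$

*Step 1: the numerical range.* Use the inner product $\langle\boldsymbol x,\boldsymbol y\rangle_\mu=\sum\mu_j\bar x_jy_j$. An edge $\{j,j'\}$ contributes $b\zeta+b'\bar\zeta$ to $\langle\boldsymbol x,\mathbf A\boldsymbol x\rangle_\mu$, where $\zeta=\bar x_jx_{j'}$ and $b,b'\in[-1,1]$. The moduli of the real and imaginary parts of this contribution sum to at most

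$$
(|b+b'|+|b-b'|)|\zeta|\le|x_j|^2+|x_{j'}|^2 .
$$

Since $\mu_j|\alpha_j|+\deg(j)\le\mu_j$, the numerical range of $\mathbf A$ lies in the square $\Omega=\{x+\mathrm iy:|x|+|y|\le1\}$. By the theorem of Crouzeix and Palencia (2017),

$$
\|f(\mathbf A)\|_\mu\le(1+\sqrt2)\sup_\Omega|f|\tag{11}
$$

for every $f$ that is holomorphic on a neighbourhood of $\Omega$.

*Step 2: reduction to eigenvalues.* Put $H=\lceil N\rceil+1$. Lemma 2 gives $M(H)\le d_1$. Let $\eta=1-1/(2H)$ and $\tilde{\mathbf A}=\eta\mathbf A$, and define

$$
\mathbf O_H=\sum_{h=0}^{H-1}\mathbf A^h\mathbf B\mathbf B^\top(\mathbf A^h)^\top,\qquad \mathbf O=\sum_{h\ge0}\tilde{\mathbf A}^h\mathbf B\mathbf B^\top(\tilde{\mathbf A}^h)^\top .
$$

Then $\mathbf O_H\preceq4\mathbf O$, because $\eta^{2H}\ge1/4$.

At $a=0$, the innovations up to time zero affect $\boldsymbol Y$ only through the non-source part of $\boldsymbol X_1$. That part has covariance at least $\mathbf I+\mathbf O_H$. Writing $\lambda_j(\cdot)$ for eigenvalues, we obtain

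$$
M(0)-M(H)\le\operatorname{tr}\{(\mathbf I+\mathbf O_H)^{-1}\mathbf O_H\}\le\sum_j\min\{1,4\lambda_j(\mathbf O)\}.\tag{12}
$$

*Step 3: low-rank approximation.* We use the standard method for Lyapunov equations (Penzl, 2000; Beckermann and Townsend, 2017). For $|w|<1$, put $b_w(z)=(z-w)/(1-\bar wz)$. Expanding, and using $\mathbf O-\tilde{\mathbf A}\mathbf O\tilde{\mathbf A}^\top=\mathbf B\mathbf B^\top$, gives

$$
\mathbf O-b_w(\tilde{\mathbf A})\mathbf O\,b_w(\tilde{\mathbf A})^*=(1-|w|^2)(\mathbf I-\bar w\tilde{\mathbf A})^{-1}\mathbf B\mathbf B^\top\{(\mathbf I-\bar w\tilde{\mathbf A})^{-1}\}^*,
$$

which has rank at most $d_1$. So, if $f$ is a product of $k$ such factors, then $\mathbf O-f(\tilde{\mathbf A})\mathbf Of(\tilde{\mathbf A})^*$ has rank at most $kd_1$. By (10) and (11),

$$
\operatorname{tr}\{f(\tilde{\mathbf A})\mathbf Of(\tilde{\mathbf A})^*\}=\sum_{h\ge0}\|f(\tilde{\mathbf A})\tilde{\mathbf A}^h\mathbf B\|_F^2\le12Hd\sup_{\eta\Omega}|f|^2 .
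$$

Weyl's inequality and (12) now give

$$
M(0)\le d_1+kd_1+48Hd\sup_{\eta\Omega}|f|^2.\tag{13}
$$

*Step 4: choice of $f$.* Let $f_0$ be the product of the $b_w$ over $w=\zeta(1-2^{-j})$, where $\zeta^4=1$ and $0\le j\le\lceil\log_22H\rceil$. We claim that $|f_0|^2\le11/12$ on $\eta\Omega$.

By symmetry, take $z=x+\mathrm iy\in\eta\Omega$ with $x\ge|y|$, and put $t=1-x\in[1/(2H),1]$. Then $|y|\le t$ and $1-|z|^2\ge t$. Choose $w=1-2^{-j}$ with $t/2<2^{-j}\le t$. Then $1-w^2\ge t/2$ and $|1-wz|\le(1+\sqrt2)t$, so

$$
1-|b_w(z)|^2=\frac{(1-w^2)(1-|z|^2)}{|1-wz|^2}\ge\frac1{12}.
$$

The other factors have modulus at most one, which proves the claim.

Take $f$ to be a power of $f_0$, with an exponent of order $\log(eN)$ that makes the last term in (13) at most $d_1$. Then $k\lesssim\log^2(eN)$, so $M(0)\lesssim d_1\log^2(eN)$. Lemma 1 with $H=0$ and (4) finish the proof. ∎

### C.2 Upper bound

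By (8), it suffices to obtain risk $\lesssim(d_1\log^2N)^{-1}$ for large $N$. Put $n_*=N^{1/8}$. Give the second community the coefficients $\alpha=0$, $\beta=1-2/n_*$ and $\gamma=1/n_*$, where $\gamma$ is its interaction with the source. The sum condition holds.

Put $t(n)=2/n_*+\beta/n$ and $\tau=4\pi^2/\log N$. As $n$ runs through the integers in $[n_*^{1/2},n_*]$, the function $\log t(n)$ decreases in steps of at most $n_*^{-1/2}\le\tau$. Its total decrease is $\frac12\log n_*+O(1)$. We can therefore choose integers $n_1<\dots<n_k$ in this interval with

$$
k\asymp\log^2N,\qquad t(n_j)/t(n_{j+1})\ge e^\tau .
$$

For each source node $i$ and each $j$, take $\lfloor(N-1)/(kn_j)\rfloor$ disjoint cliques of size $n_j$, and join all their nodes to $i$. Unused nodes are isolated. There are $m_j\ge N/(2k)$ nodes of type $j$ attached to $i$, each of degree $n_j$. Their average satisfies

$$
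\bar X_{j,t}=x_j\bar X_{j,t-1}+(\gamma/n_j)X_{i,t-1}+\bar u_{j,t},\qquad x_j=1-t(n_j).
$$

Rescaling $\bar X_{j,1}$ gives

$$
Y_j=(1-x_j^2)^{1/2}\sum_{h\ge0}x_j^hX_{i,-h}+e_j ,
$$

where the $e_j$ are independent and have variances $n_j^2/(\gamma^2m_j)\le2kN^{-1/2}$. Let $\mathbf E$ be their covariance matrix. Let $\mathbf K$ be the Gram matrix of the unit vectors $\{(1-x_j^2)^{1/2}x_j^h\}_{h\ge0}$.

The choice of the $n_j$ gives $|x_j-x_l|/(1-x_jx_l)\ge\tanh(|j-l|\tau/2)$. By Cauchy's determinant formula and $\int_0^\infty\log\coth x\,dx=\pi^2/8$,

$$
(\mathbf K^{-1})_{jj}=\prod_{l\ne j}\Big(\frac{1-x_jx_l}{x_j-x_l}\Big)^2\le\prod_{r\ge1}\coth^4(r\tau/2)\le e^{\pi^2/\tau}=N^{1/4}.
$$

So $\operatorname{tr}(\mathbf K^{-1}\mathbf E)\le2k^2N^{-1/4}\le1$, and hence $\mathbf E\preceq\mathbf K$. The vector $\boldsymbol y=(Y_1,\dots,Y_k)^\top$ therefore has covariance at most $5\mathbf K$, and $S=\boldsymbol y^\top\mathbf K^{-1}\boldsymbol y$ has variance at most $50k$.

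The span of the $k$ geometric sequences is invariant under the backward shift, with eigenvalues $x_1,\dots,x_k$. Taking the trace of the AR(1) covariance operator over this span gives

$$
ES=\operatorname{tr}(\mathbf K^{-1}\mathbf E)+\sum_{j=1}^k\frac{1+ax_j}{(1-a^2)(1-ax_j)} .
$$

As $N\to\infty$, the $x_j$ tend to one uniformly. So the derivative in $a$ of each summand tends uniformly to $2(1-a)^{-3}\ge16/27$, and $ES$ has derivative at least $k/2$ for large $N$.

Average $S$ over the $d_1$ source nodes, clip the average to the range of $ES$, and invert. The resulting estimator has mean squared error at most $200/(d_1k)\lesssim(d_1\log^2N)^{-1}$. ∎
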